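# On the Role of Step Size and Depth in Reaching Bi-Optimal Solutions of Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Initialization decides which solution of an underdetermined system a linear network finds. Gruber and Avron gave an initialization under which a network with one or two hidden layers collapses to a few variables and is *bi-optimal* in the limit, provided that training converges to a solution. We prove this convergence when the first layer starts at zero, for every system, every number $h$ of hidden layers and every initial scale. The guarantee extends past the classical stability threshold. Let $\lambda$ be the sharpness of the solution selected by gradient flow, so that this solution is unstable for step sizes above $2/\lambda$. If the step size is small relative to the flattest solution, gradient descent reaches a bi-optimal solution for step sizes up to $\tau/\lambda$, for any $\tau<\tau_h$. Here $\tau_h\ge 1+(2h+1)^{1/3}$ and $\tau_h\sim(4eh)^{1/3}$. Both the exponent $1/3$ and the constant $4e$ are optimal.

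## 1 Introduction

Two questions about overparameterized networks are why gradient descent finds a minimizer of a non-convex loss, and which minimizer it finds. Linear networks allow both to be asked precisely. Given an underdetermined system $Ay=b$, one writes $y=W_1\cdots W_hx$ and runs gradient descent with step size $\alpha$ on

$$L(W_1,\dots,W_h,x)=\tfrac12\|AW_1\cdots W_hx-b\|^2 .$$

Gruber and Avron [1] call a solution *bi-optimal* if $y$ has minimum norm and each layer has minimum norm given the others. For $h=1,2$ they construct initializations whose form gradient descent preserves, and they deduce bi-optimality of the limit (Theorems 6 and 12, Corollaries 7 and 14 of [1]). These results assume that a nonzero limit exists. The authors leave open the case $h>2$ and the rate of convergence. They also report that their iteration zigzags at large step sizes, and ask why.

We prove convergence to a bi-optimal solution at every depth, including at step sizes where the loss oscillates. Let $\lambda_{\rm flow}$ be the largest Hessian eigenvalue at the limit of gradient flow, and let $\lambda_{\rm flat}$ be the infimum of that eigenvalue over all solutions. Our main result, Theorem 13, gives convergence from a zero first layer whenever

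$$\alpha\le\min\Big\{\frac{\tau}{\lambda_{\rm flow}},\ \frac{\delta(\tau)}{\lambda_{\rm flat}}\Big\},\qquad \tau<\tau_h .$$

The constant $\delta(\tau)>0$ does not depend on the depth, the dimensions, the data or the initial scale. A restriction of the second kind is to be expected, since no solution is linearly stable when $\alpha>2/\lambda_{\rm flat}$. It follows from the first restriction if the minimum norm solution or the initial scale is large enough (Corollary 14).

Section 3 collapses networks of any depth. Section 4 finds a potential that keeps decreasing while the loss oscillates, and uses it to prove convergence, with rates. Section 5 shows that $\tau_h$ is asymptotically the best possible threshold.

### 1.1 Related Work

Radhakrishnan et al. [2, Proposition 1] showed that gradient descent can keep the layers of a scalar-output network aligned at any depth. The collapse in Section 3 is a case of their observation, and we do not claim it as new. Convergence theorems for deep linear networks such as [3, 4, 5] use step sizes small enough for the loss to decrease. Starting one layer at zero appears in [4].

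Training with an oscillating loss is known as the edge of stability [6], and recovery from a loss spike as a catapult [7]. Convergence in these regimes has been proved for scalar factorizations and scalar networks [8, 9, 10], and a two-dimensional example is analyzed in [11]. For one equation and $h=1$, Wang et al. [8] reach about $4$ divided by the sharpness, which is better than our $\tau_1$ in that special case. Kim and Lee [12] show that the step size at which a balanced scalar chain survives an overshoot, relative to the stability threshold, grows with depth.

The closest work for general data is that of Yoo, Song and Yun [13], whose model is the collapsed network. They bound its sharpness at minimizers, and they observe both decaying spikes and blow-up numerically. Marion and Chizat [14] bound $\lambda_{\rm flat}$. Fang, Calhoun and Bi [15] compute it exactly and prove local convergence for $\alpha<2/\lambda_{\rm flat}$. MacDonald and Vidal [16] describe large-step dynamics near a manifold of flat minima. We know of no earlier theorem that follows the whole trajectory past $2/\lambda_{\rm flow}$ for arbitrary data, depth and initial scale.

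Two of our tools come from continuous time. The potential is suggested by the mirror flow description of linear networks [17], and the imbalance in Lemma 6 is conserved by gradient flow [18].

## 2 Preliminaries

### 2.1 Notation

Throughout, $A\in\mathbb R^{n\times d}$ has rank $n<d$, $b\ne0$, $h\ge1$ and $K=AA^T$. The minimum norm solution $\theta^\star=A^TK^{-1}b$ is the only solution in ${\rm range}(A^T)$. Norms are Euclidean or spectral unless marked $F$. A prime denotes the value after one step of gradient descent.

The weights are $W_i\in\mathbb R^{d\times d}$ and $x\in\mathbb R^d$. They are *bi-optimal* if $W_1\cdots W_hx=\theta^\star$ and each of the $h+1$ factors has the least Frobenius norm among its replacements that keep $L=0$.

### 2.2 Sharpness

The *sharpness* of a solution is the largest eigenvalue of $\nabla^2L$ there. A solution is linearly unstable if its sharpness exceeds $2/\alpha$. We need only the following simple bound; see [14, 15] for more.

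**Lemma 1.** $\lambda_{\rm flat}\ge(h^h\|A\|^2\|b\|^{2h})^{1/(h+1)}$.

*Proof.* Take a solution with sharpness $\lambda$. Put $B_i=AW_1\cdots W_i$, $z_i=W_{i+1}\cdots W_hx$ and $z_{h+1}=1$. The nonzero eigenvalues of the Hessian are those of the Gram matrix of the Jacobian of the residual, namely
$$\sum_{i=0}^h\|z_{i+1}\|^2B_iB_i^T. \tag{2.1}$$
The term $i=0$ gives $\lambda\ge\|A\|^2\|z_1\|^2$. Since $B_iz_i=b$, we have $\|B_i^Tb\|\ge\|b\|^2/\|z_i\|$. Testing (2.1) on $b$ and using the AM–GM inequality gives
$$\lambda\ge\|b\|^2\sum_{i=1}^h\frac{\|z_{i+1}\|^2}{\|z_i\|^2}\ge h\|b\|^2\|z_1\|^{-2/h}.$$
Multiply the first bound by the $h$-th power of the second. ∎

## 3 Collapsing Linear Networks of Any Depth

Fix unit vectors $q_1,\dots,q_h$. We call the weights *collapsed* if, for some $w\in{\rm range}(A^T)$ and $s\in\mathbb R$,
$$W_1=wq_1^T,\qquad W_i=s\,q_{i-1}q_i^T\quad(2\le i\le h),\qquad x=s\,q_h .$$
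Then $y=s^hw$. The initializations of [1] for $h=1,2$ have this form.

**Lemma 2.** Gradient descent keeps the weights collapsed. With $r=s^hAw-b$,
$$w'=w-\alpha s^hA^Tr,\qquad s'=s-\alpha s^{h-1}\langle Aw,r\rangle. \tag{3.1}$$

*Proof.* The gradients with respect to $W_1$, $W_i$ ($i\geq 2$) and $x$ are $s^hA^Tr\,q_1^T$, $\ s^{h-1}\langle Aw,r\rangle q_{i-1}q_i^T$ and $s^{h-1}\langle Aw,r\rangle q_h$. ∎

**Corollary 3.** Collapsed weights with $L=0$ are bi-optimal.

*Proof.* The solution $s^hw$ lies in ${\rm range}(A^T)$, so it equals $\theta^\star$. If $Z$ can replace $W_1$, then $s^hZq_1$ solves the system, so $\|Z\|_F\ge\|\theta^\star\|/|s|^h=\|W_1\|_F$. If $Z$ can replace $W_i$ with $i\ge2$, then $q_{i-1}^TZq_i=s$, so $\|Z\|_F\ge|s|$. If $z$ can replace $x$, then $q_h^Tz=s$, so $\|z\|\ge|s|$. ∎

We study the initialization $w_0=0$, $s_0=\sigma>0$. Writing $w=A^Tv$ gives an iteration on $n+1$ numbers.

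> **Algorithm 1** (collapsed network of depth $h$)
>
> Set $v_0=0$ and $s_0=\sigma$. For $k=0,1,\dots$:
> 1. $u_k=A(A^Tv_k)$ and $r_k=s_k^hu_k-b$.
> 2. $v_{k+1}=v_k-\alpha s_k^hr_k$ and $s_{k+1}=s_k-\alpha s_k^{h-1}\langle u_k,r_k\rangle$.
>
> Output $s_k^hA^Tv_k$.

At a collapsed solution, the matrix (2.1) equals
$$G(s)=s^{2h}K+hs^{-2}bb^T .$$
Choosing $s$ so that the two terms have equal norm gives
$$\lambda_{\rm flat}\le2(h^h\|A\|^2\|b\|^{2h})^{1/(h+1)}. \tag{3.2}$$

Gradient flow from our initialization keeps $s^2-\|w\|^2=\sigma^2$. Hence $\dot L\le-\sigma^{2h}r^TKr$, and the flow converges to the collapsed solution whose scale $s_\star>\sigma$ satisfies
$$s_\star^{2h}(s_\star^2-\sigma^2)=\|\theta^\star\|^2. \tag{3.3}$$
Thus $\lambda_{\rm flow}=\|G(s_\star)\|\ge\|A\|^2s_\star^{2h}$.

## 4 The Role of Step Size in Collapsed Networks

We may assume $\alpha=\|A\|=1$. Indeed, choose $a>0$ with $\alpha\|A\|^2a^{2h}=1$, and divide the weights by $a$, the matrix $A$ by $\|A\|$, and $b$ by $\|A\|a^{h+1}$. This preserves (3.1) and the product of step size and sharpness.

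Put $m=h+2$ and
$$p=s^h,\quad \eta=p^2,\quad u=Aw,\quad f=pu,\quad r=f-b,\quad J=\langle f,r\rangle,\quad \gamma=J/s^2,\quad t=(1-\gamma)^h .$$
Then $s'=(1-\gamma)s$, $p'=tp$, $s'^2\ge s^2-2J$ and $f'=t(f-\eta Kr)$. So $\eta$ acts as an effective step size. We also have
$$r'=t(I-\eta K)r+(t-1)b=(I-t\eta K-\beta ff^T)r,\qquad \beta=s^{-2}\sum_{i=0}^{h-1}(1-\gamma)^i. \tag{4.1}$$

A subscript $j$ denotes a coordinate in the left or right singular basis of $A$, and $\lambda_j\in(0,1]$ is the corresponding eigenvalue of $K$. In these coordinates,
$$u_j'=(1-\eta\lambda_j)u_j+\eta\lambda_j\,b_j/p. \tag{4.2}$$

### 4.1 A potential that decreases during zigzags

When $\eta>2$, the factor $I-\eta K$ in (4.1) flips and amplifies the top coordinate of the residual. This produces a zigzag, and the loss need not decrease. We replace the loss by
$$\Psi=\frac{s^m}{m}-\langle w,\theta^\star\rangle .$$
Because $\Psi$ is linear in $w$, the next lemma needs no bound on $\eta$.

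**Lemma 4.** Let $s>0$, $\gamma<1$ and $\phi=\frac1m\sum_{i=0}^{m-1}(1-\gamma)^i$. Then $\phi\ge1/(1+m|\gamma|)$ and $(s^m-s'^m)/m=p\phi J$. If also $m\|f\|\|b\|\le s^2/2$, then
$$\Psi-\Psi'\ge\frac{p\|r\|^2}{2(1+m|\gamma|)} .$$

*Proof.* The identity follows from $1-(1-\gamma)^m=m\gamma\phi$. If $\gamma\ge0$, then $(1-\gamma)^m\le1/(1+m\gamma)$ gives $1\le1/\phi\le1+m\gamma$. If $\gamma<0$, then $1\ge1/\phi\ge e^{-m|\gamma|}$. In both cases $|1/\phi-1|\le m|\gamma|$.

Since $\langle w'-w,\theta^\star\rangle=-p\langle r,b\rangle$ and $J=\|r\|^2+\langle r,b\rangle$,
$$\Psi-\Psi'=p\big(\phi J-\langle r,b\rangle\big)=p\phi\big(\|r\|^2-(1/\phi-1)\langle r,b\rangle\big).$$
Finally, $m|\gamma|\,|\langle r,b\rangle|\le m\|f\|\|b\|\|r\|^2/s^2\le\|r\|^2/2$. ∎

This gives a convergence criterion for every collapsed initialization.

**Corollary 5.** Suppose $s_k$ stays in a compact subset of $(0,\infty)$ and $m\|f_k\|\|b\|\le s_k^2/2$ for all $k$. Then the weights converge to a bi-optimal solution.

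*Proof.* The $f_k$ are bounded, hence so are the $w_k$ and $\Psi_k$. By Lemma 4, $\Psi_k$ converges and $\sum_k\|r_k\|^2<\infty$. Therefore $p_kw_k\to\theta^\star$ and $\Psi_k=s_k^m/m-\|\theta^\star\|^2s_k^{-h}+o(1)$. This function of $s_k$ is continuous and strictly increasing, so $s_k$ converges, and then so does $w_k$. Apply Corollary 3. ∎

It remains to bound $s_k$ from both sides. For the upper bound we will use the following substitute for the conservation law of the flow.

**Lemma 6.** If $s>0$, $|\gamma|\le1$ and $s^2-\|w\|^2\le\sigma^2$, then $s'^2-\|w'\|^2\le\sigma^2$.

*Proof.* Let $Q=s^2-\|w\|^2$. Since $\langle w,w-w'\rangle=s^2\gamma$, we have $Q'=Q+s^2\gamma^2-\|w'-w\|^2$. If $w=0$, then $\gamma=0$ and $Q'\le Q$. Otherwise Cauchy–Schwarz gives $Q'\le Q(1-\gamma^2s^2/\|w\|^2)$. This is at most $Q$ if $Q\ge0$, and at most $0$ if $Q<0$. ∎

### 4.2 The threshold

Let $M=2h+2$. For $T\ge2$ define
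$$\vartheta_h(T)=T\min\Big\{\frac1M+\frac{T(T-2)}{6h+2},\ \ \frac{1+2\log M}{M}+(T-1)^2\Big(\frac1{4eh}+\frac2{M^2}\Big)\Big\}.$$
This function is increasing and $\vartheta_h(2)<1$. Define $\tau_h>2$ by $\vartheta_h(\tau_h)=1$.

With $z=T-1$, the first entry gives $\vartheta_h(T)\le(1+z+z^2+z^3)/(4h+4)\le(1+z^3)/M$. For fixed $C>0$ we have $\vartheta_h((Ch)^{1/3})\to C/(4e)$ as $h\to\infty$. Hence
$$\tau_h\ge1+(2h+1)^{1/3}>2.44,\qquad \tau_h\sim(4eh)^{1/3}. \tag{4.3}$$

The definition comes from the next lemma, which concerns only sequences of numbers. It will bound the effect of one loss spike.

**Lemma 7.** Let $T\ge2$ and $C\ge1$. Let $s_0,\dots,s_N$ and $\gamma_0,\dots,\gamma_N$ be positive, with $s_0^{2h}\le T$, and put $c_l=s_l^M\gamma_l$. Suppose that for $l<N$,
$$s_{l+1}=(1-\gamma_l)s_l,\qquad c_{l+1}\le C\max\{1,s_l^{2h}-1\}^2(1-\gamma_l)^{4h}c_l .$$
Then $\sum_{l=1}^Nc_l\le C\vartheta_h(T)s_0^2$.

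*Proof.* For $0<\gamma<1$ and integers $1\le\nu\le8h+1$, AM–GM gives
$$1-(1-\gamma)^\nu\ge\nu\gamma(1-\gamma)^{(\nu-1)/2}\ge\nu\gamma(1-\gamma)^{4h}.$$
So $s_l^\nu\gamma_l(1-\gamma_l)^{4h}\le(s_l^\nu-s_{l+1}^\nu)/\nu$ for $l<N$. Also $\max\{1,s_l^{2h}-1\}^2\le1+(1-2/T)s_l^{4h}$. Taking $\nu=M$ and $\nu=6h+2$ and telescoping gives the first entry of the minimum.

For the second entry, let $\Gamma=(2\log M)/M$. Let $i$ be the first index below $N$ with $\gamma_i>\Gamma$, or $i=N$ if there is none.

- For $l<i$, the bound $(1-\gamma)^M\le1/(1+M\gamma)$ gives $c_l\le(1/M+\Gamma)(s_l^M-s_{l+1}^M)$. These terms total at most $(1/M+\Gamma)s_0^M$.
- If $i\ge1$, then $c_i\le C(T-1)^2s_0^M/(4eh)$, because $\gamma e^{-4h\gamma}\le1/(4eh)$.
- If $i<N$, then $c_{i+1}\le C(T-1)^2s_{i+1}^M$, because $4h\ge M$. For $i<l<N$ we have $c_{l+1}\le C(T-1)^2(s_l^M-s_{l+1}^M)$. As $s_{i+1}^M\le s_0^M/M^2$, these terms total at most $2C(T-1)^2s_0^M/M^2$.

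Add the three bounds and use $s_0^M\le Ts_0^2$. ∎

**Standing assumptions.** Fix $\tau\ge3/2$, and consider the depths $h$ with $\tau<\tau_h$. Since $\tau_h\to\infty$, we can choose $\bar\tau>\tau$, depending only on $\tau$, so that $T:=\max\{\bar\tau,2\}<\tau_h$ for all these depths. If $\tau<2$, we take $\bar\tau<2$.

Put $\vartheta=\vartheta_h(T)<1$. Since $h\vartheta$ is bounded, the infimum $\kappa$ of $(1-\vartheta)^h$ over these depths is positive. Let $\underline p=\sqrt\kappa/6$.

In the rest of Section 4, the constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $\tau$, and $\varepsilon>0$ is sufficiently small in terms of $\tau$. We assume $w_0=0$, $\lambda_{\rm flow}\le\tau$ and $\lambda_{\rm flat}\le\varepsilon^4$. By Section 3 and Lemma 1,
$$\sigma^{2h}<s_\star^{2h}\le\tau,\qquad \sqrt h\,\|b\|\le\varepsilon^2. \tag{4.4}$$

### 4.3 The monotone phase

Let $k_1\in\{0,1,\dots,\infty\}$ be the first time at which $\eta_k>1/2$. Until then the scale only grows, however small $\sigma$ is.

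**Lemma 8.** For every finite $k\le k_1$:

1. $J_k\le0$, $\ s_0\le\dots\le s_k$, and $\|f_k\|,\|r_k\|\le\|b\|$.
2. Each $u_{k,j}$ is a nonnegative multiple of $b_j$. Moreover, $\sum_jP(\lambda_j)f_{k,j}r_{k,j}\le0$ for every nonincreasing $P:[0,1]\to[0,\infty)$.
3. If $k<k_1$, then $h|\gamma_k|\le h\|f_k\|\|b\|/s_k^2=O(\varepsilon^2)$.

If $k_1$ is finite, then $\eta_{k_1}\le\tau$.

*Proof.* We have $J_0=0$. We prove by induction on $k\le k_1$ that
$$J_i\le0,\qquad \|w_i\|^2-\|w_{i-1}\|^2\le-8J_i\qquad(1\le i\le k), \tag{4.5}$$
and derive the three claims along the way. Assume (4.5) for $k$. Claim 1 follows, since $\|b\|^2=\|f\|^2+\|r\|^2-2J$.

The first part of claim 2 follows from (4.2). By (4.1), $r_{k,j}=\rho(\lambda_j)b_j$, where
$$\frac{\rho(\lambda)}{\prod_{l<k}t_l(1-\eta_l\lambda)}=-1+\sum_{i<k}\frac{t_i-1}{\prod_{l\le i}t_l(1-\eta_l\lambda)} .$$
Here $t_i\ge1$ and $\eta_i\le1/2$, so the right side is nondecreasing on $[0,1]$. Thus there is $\lambda_c\in[0,1]$ with $(\lambda-\lambda_c)\rho(\lambda)\ge0$ on $[0,1]$. Consequently, if each $g_j$ is a nonnegative multiple of $b_j$ and $P$ is nonincreasing, then
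$$\sum_jP(\lambda_j)g_jr_{k,j}\le P(\lambda_c)\langle g,r_k\rangle. \tag{4.6}$$
Taking $g=f_k$ completes claim 2.

Now let $k<k_1$, and drop the index $k$. Take $g=pu'=f-\eta Kr$ and put $D=\langle g,r\rangle$, so that $D\le J\le0$. By (4.6) with $P(\lambda)=1-\eta\lambda$,
$$\langle g,g-b\rangle\le D/2\le0 .$$
In particular $\|g\|\le\|b\|$.

If $k\ge1$, summing (4.5) and using $-2J_i\le s_{i+1}^2-s_i^2$ gives $\|w_{k-1}\|\le2s$. Each step up to the current one moves $w$ by at most $p\|b\|\le s/2$. So $\|w\|,\|w'\|\le3s$, and this also holds when $k=0$. Therefore
$$\max\{\|f\|,\|g\|\}\le\min\{\|b\|,3s^{h+1}\}.$$
Use the first bound if $s\ge1/2$. Otherwise use the second, with $h2^{1-h}\le1$. Either way,
$$h\max\{\|f\|,\|g\|\}\,\|b\|/s^2=O(\varepsilon^2).$$

This proves claim 3. It also gives $0\le t-1\le2h|J|/s^2$, and hence $(t-1)\|g\|^2\le|D|/4$. Since $f'=tg$,
$$J'=t\big(\langle g,g-b\rangle+(t-1)\|g\|^2\big)\le D/4\le0 .$$
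Furthermore $\|w'\|^2-\|w\|^2\le2\langle w',w'-w\rangle=-2D\le-8J'$. This is (4.5) for $k+1$.

Finally, $\eta_{k_1}\le1$ by claim 3 if $0<k_1<\infty$, and $\eta_0\le\tau$ by (4.4). ∎

### 4.4 A lower bound on the scale

In this subsection and the next, $k_1$ is finite. We say that the run is *confined up to* $k\ge k_1$ if
$$s_i>0\quad\text{and}\quad\underline p\le p_i\le\sqrt{\bar\tau}\qquad(k_1\le i\le k).$$
In that case $s_i$ and $1/s_i$ are $O(1)$ for these $i$. By Lemma 8, the run is confined up to $k_1$.

Call a coordinate *slow* if $\lambda_j\le1/(2\bar\tau)$, and *fast* otherwise. Superscripts $S$ and $F$ denote the corresponding projections. We first show that the slow coordinates cannot push $p$ below $\underline p$.

**Lemma 9.** If the run is confined up to $k$, then $\underline p\,\|u_k^S\|^2\le\langle u_k^S,b^S\rangle$.

*Proof.* The function $\chi_j(z)=z(\underline pz-b_j)$ is convex, and $\chi_j(b_j/p)\le0$ for $p\ge\underline p$. For slow $j$ and $k_1\le i<k$, (4.2) therefore gives $\chi_j(u_{i+1,j})\le(1-\eta_i\lambda_j)\chi_j(u_{i,j})$. Also $\chi_j(u_{k_1,j})\le f_{k_1,j}r_{k_1,j}/p_{k_1}$. Sum over the slow $j$, and apply claim 2 of Lemma 8 at time $k_1$ with
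$$P(\lambda)=\mathbf 1\{\lambda\le1/(2\bar\tau)\}\prod_{i=k_1}^{k-1}(1-\eta_i\lambda). \qquad ∎$$

Define
$$X=\log(p/\underline p),\qquad Z=\sqrt h\,\|r^F\| .$$
While the run is confined, Lemma 9 gives $\|f^S\|=O(\|b\|)$ and $\langle f^S,r^S\rangle\le(1-\underline p/p)\|f^S\|^2\le X\|f^S\|^2$. Now $J=\|r^F\|^2+\langle r^F,b^F\rangle+\langle f^S,r^S\rangle$, so (4.4) yields
$$hJ=Z^2+O(\varepsilon^2Z+\varepsilon^4),\qquad hJ\le Z^2+\varepsilon^2Z+O(\varepsilon^4)X. \tag{4.7}$$
Since $\|w^F\|^2\le2\bar\tau\|f^F\|^2/\eta$, we also have
$$\sqrt h\,(\|f\|+\|w^F\|)=O(Z+\varepsilon^2). \tag{4.8}$$

Call a time $i\ge k_1$ *calm* if $Z_i\le\varepsilon$.

**Lemma 10.** Suppose the run is confined up to $k$. Then for $k_1\le i\le k$ we have $|\gamma_i|<1/2$, $Z_i=O(1)$ and $p_{i+1}\ge\underline p$. If $\tau<2$, all these times are calm.

*Proof.* We use induction on $i$, and also prove that $X\ge Z$ at calm times. Only this inequality and $|\gamma|<1/2$ are carried through the induction, so the implied constants do not accumulate. The time $k_1$ is calm by Lemma 8, and $X_{k_1}>1$.

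*Case 1: $i$ is calm.* By (4.7), $h\gamma$ and $\log t$ are $O(\varepsilon^2)$. We have $X'=X+\log t$, and (4.1) gives
$$Z'\le\omega Z+O(\varepsilon)|\log t|,\qquad \omega=\max_{j\text{ fast}}|1-\eta\lambda_j|. \tag{4.9}$$
If $\eta>1$, then $\eta'>1/2$, $X'>1$ and $Z'=O(\varepsilon)$, which suffices.

If $\eta\le1$, then $\omega\le1-\mu$ with $\mu=\underline p^2/(2\bar\tau)$, so $i+1$ is calm. When $\log t\ge0$, (4.9) gives $X'-Z'\ge X-Z\ge0$. When $\log t<0$, the second bound in (4.7) gives $|\log t|\le O(\varepsilon)(X+Z)$. Then, for a constant $C_1$,
$$X'-Z'\ge X-Z+\mu Z-C_1\varepsilon(X+Z)=(1-C_1\varepsilon)(X-Z)+(\mu-2C_1\varepsilon)Z\ge0 .$$
Thus $X'\ge Z'\ge0$.

If $\tau<2$, then $\omega\le\max\{1-\mu,\bar\tau-1\}<1$ whether or not $\eta\le1$. So $i+1$ is calm, and Case 2 never occurs.

*Case 2: $i$ is not calm.* Let $a-1$ be the last calm time before $i$. By Case 1, $\eta_{a-1}>1$, $\eta_a>1/2$ and $Z_a=O(\varepsilon)$.

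For $a\le l\le i$ we have $\|b\|\le\varepsilon\|r_l^F\|$. Hence both $J_l$ and $\langle f_l^F,r_l^F\rangle$ equal $(1+O(\varepsilon))\|r_l^F\|^2$. In particular $\gamma_l>0$.

For $a\le l<i$ we have $0<t_l<1$ by induction, so (4.1) gives
$$\|r_{l+1}^F\|\le t_l\max\{1,\eta_l-1\}\|r_l^F\|+\varepsilon\|r_{l+1}^F\| .$$
Thus $c_l=\eta_lJ_l=s_l^M\gamma_l$ satisfies $c_{l+1}\le(1+O(\varepsilon))\max\{1,\eta_l-1\}^2t_l^4c_l$. Lemma 7, started at time $a$, gives
$$\sum_{l=a}^ic_l\le c_a+(1+O(\varepsilon))\vartheta s_a^2 .$$

Next, (3.1) gives $\|w_{l+1}^F\|^2\le\|w_l^F\|^2-2\langle f_l^F,r_l^F\rangle+\eta_l\|r_l^F\|^2$. Sum this over $a\le l\le i$ and use $\|w_{i+1}^F\|^2\ge0$. By (4.7) and (4.8), $c_a$ and $\|w_a^F\|^2$ are $O(\varepsilon^2/h)$. Since $\vartheta=O(1/h)$, we obtain
$$2\sum_{l=a}^iJ_l\le(1+O(\varepsilon))\Big(\|w_a^F\|^2+\sum_{l=a}^ic_l\Big)\le\big(\vartheta+O(\varepsilon/h)\big)s_a^2 .$$

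It follows that $J_i=O(1/h)$, so $Z_i=O(1)$. Using $s_{l+1}^2\ge s_l^2-2J_l$ and $1-\vartheta\ge\kappa$, we also get
$$s_{i+1}^2\ge s_i^2(1-2\gamma_i)\ge(1-\vartheta)\big(1-O(\varepsilon/h)\big)s_a^2>0 .$$
Hence $\gamma_i<1/2$ and $\eta_{i+1}\ge\kappa(1-O(\varepsilon))\eta_a\ge\kappa/4=9\underline p^2$. So $X_{i+1}>1$, which also gives $X_{i+1}\ge Z_{i+1}$ if $i+1$ is calm. ∎

Combining Lemmas 4, 8 and 10 with (4.7) and (4.8), confinement up to $k$ implies that for all $0\le i\le k$,
$$\frac{m\|f_i\|\|b\|}{s_i^2}=O(\varepsilon^2),\qquad m|\gamma_i|=O(1),\qquad \Psi_i-\Psi_{i+1}\ge\Omega(1)\,p_i\|r_i\|^2. \tag{4.10}$$

### 4.5 An upper bound on the scale

We now show that $\eta_k$ cannot rise much above the value $s_\star^{2h}$ reached by the flow. The key is a maximum principle for the slow coordinates, which holds however $p_k$ oscillates. It is a discrete analogue of the maximum principle for Volterra equations with completely monotone kernels.

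**Lemma 11.** Let $l\ge1$, and suppose that $0<p_i\le\sqrt{\bar\tau}$ and $\langle w_i^S,\theta^\star\rangle\le\langle w_l^S,\theta^\star\rangle$ for all $i<l$. Then $\|w_l^S\|\le\|\theta^\star\|/p_{l-1}$.

*Proof.* We work in the slow subspace and omit the superscript on $w$. Let $H$ be the restriction of $A^TA$, so $0\prec\eta_iH\preceq I/2$ for $i<l$. If the slow part of $\theta^\star$ is zero, then $w_l=0$. Otherwise write it as $\ell\xi$, with $\|\xi\|=1$ and $0<\ell\le\|\theta^\star\|$. With $\Theta_i=\ell/p_i$,
$$w_{i+1}=w_i+\eta_iH(\Theta_i\xi-w_i),\qquad w_0=0 .$$
Write $w_i=\zeta_i\xi+v_i$ with $v_i\perp\xi$. By (4.2) and the hypothesis, $0\le\zeta_i\le\zeta_l$.

Write $H\xi=\nu(\xi+c)$ with $\nu=\xi^TH\xi$ and $c\perp\xi$. Let $R=H-H\xi\xi^TH/\nu$. Then $0\preceq R\preceq H$ and $R\xi=0$, and the recursion becomes
$$\Delta_i:=\zeta_{i+1}-\zeta_i=\eta_i\nu(\Theta_i-\zeta_i-c^Tv_i),\qquad v_{i+1}=(I-\eta_iR)v_i+\Delta_ic .$$
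Hence $v_i=(\zeta_iI-N_i)c$, where $N_0=0$ and $N_{i+1}=(I-\eta_iR)N_i+\eta_i\zeta_iR$.

Each $N_i$ is a polynomial in $R$. Its eigenvalues are convex combinations of $0,\zeta_0,\dots,\zeta_{i-1}$, so $0\preceq N_i\preceq\zeta_lI$ for $i\le l$. It follows that $c^Tv_l\ge0$ and $\|v_l\|^2\le\zeta_l\,c^Tv_l$. Therefore
$$\|w_l\|\le\zeta_l+c^Tv_l .$$

Take $i=l-1$, so that $\Delta_i\ge0$. We have $-\eta_ic^TRv_i=\eta_ic^TR(N_i-\zeta_iI)c\le\Delta_i\|c\|^2$. Thus
$$\zeta_l+c^Tv_l\le\zeta_i+c^Tv_i+(1+2\|c\|^2)\Delta_i=\Theta_i+\Big(1+2\|c\|^2-\frac1{\eta_i\nu}\Big)\Delta_i .$$
The last bracket is negative, because $1+\|c\|^2=\|H\xi\|^2/\nu^2\le\|H\|/\nu\le1/(2\eta_i\nu)$. ∎

**Lemma 12.** If the run is confined up to $k$, then $\eta_{k+1}\le\bar\tau$.

*Proof.* Suppose that $\eta_{k+1}>\bar\tau$. Define
$$\Phi_i=\frac{s_i^m}m-\langle w_i^F,\theta^\star\rangle=\Psi_i+\langle w_i^S,\theta^\star\rangle ,$$
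and let $l$ maximize $\Phi_i$ over $0\le i\le k+1$.

For $i<k_1$, Lemma 8 gives $m\Phi_i\le s_i^m<1$. For $k_1\le i\le k+1$ we have $\|w_i^F\|=O(h^{-1/2})$, by (4.8), Lemma 10 and $\|w_{k+1}^F\|\le\|w_k^F\|+p_k\|r_k^F\|$. The fast part of $\theta^\star$ has norm $O(\|b\|)$. So $m\Phi_i=s_i^m+O(\varepsilon^2)$ for these $i$.

Since $s_{k+1}^m\ge p_{k+1}>\sqrt{3/2}$, it follows that $l\ge k_1$ and $s_l^m\ge(1-O(\varepsilon^2))s_{k+1}^m$. As $2h/m<2$,
$$\eta_l\ge(1-O(\varepsilon^2))\bar\tau>\tau. \tag{4.11}$$
In particular $l>k_1$, by Lemma 8.

At a time $i\in[k_1,k]$ that is not calm, Lemma 4 and (4.10) give
$$\Phi_i-\Phi_{i+1}=p_i\big(\phi_iJ_i-\langle r_i^F,b^F\rangle\big)\ge p_i\big(\Omega(1)-\varepsilon\big)\|r_i^F\|^2>0 .$$
So $l-1$ is calm. Hence $\|w_l^F\|^2=O(\varepsilon^2/h)$, and $\eta_{l-1}\ge(1-O(\varepsilon^2))\bar\tau>s_\star^{2h}$.

By (4.10), $\Psi_i$ is nonincreasing. So $\langle w_i^S,\theta^\star\rangle=\Phi_i-\Psi_i$ attains its maximum over $i\le l$ at $i=l$. Lemma 11 and (3.3) give
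$$\|w_l^S\|^2\le\|\theta^\star\|^2/s_\star^{2h}=s_\star^2-\sigma^2 .$$
Lemma 6 applies at every step before $l$, so
$$s_l^2\le\sigma^2+\|w_l\|^2\le s_\star^2+O(\varepsilon^2/h)\le\tau^{1/h}\big(1+O(\varepsilon^2/h)\big).$$
Thus $\eta_l\le(1+O(\varepsilon^2))\tau$, which contradicts (4.11) for small $\varepsilon$. ∎

### 4.6 Convergence to a bi-optimal solution

We state the main result in the original units.

**Theorem 13.** For every $\tau\ge3/2$ there are constants $\delta\in(0,1)$ and $c,C>0$, depending only on $\tau$, with the following property. Let $h$ be any depth with $\tau<\tau_h$. Let $A$, $b$ and $\sigma>0$ be arbitrary, and run gradient descent from the collapsed initialization $w_0=0$, $s_0=\sigma$ with
$$0<\alpha\le\min\{\tau/\lambda_{\rm flow},\ \delta/\lambda_{\rm flat}\}.$$
Then:

1. The weights converge to a bi-optimal solution.
2. $\displaystyle\alpha\sum_{k\ge0}\|r_k\|^2\le C\Big(\frac{\sigma^2}h+\frac{\|\theta^\star\|^2}{\sigma^{2h}}\Big)$.
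3. The residual eventually decays geometrically, provided $2/\alpha$ is not an eigenvalue of the Hessian at the limit.
4. If $\tau<2$, then $\|r_{k+1}\|\le\big(1-c\,\alpha\sigma^{2h}\lambda_{\min}(K)\big)\|r_k\|$ for every $k$.

*Proof.* Take $\delta=\varepsilon^4$ and normalize as above.

(1) If $k_1<\infty$, Lemmas 10 and 12 show by induction that the run is confined up to every $k$. If $k_1=\infty$, Lemma 8 applies at all times. In both cases (4.10) holds for all $i$, and $\min\{p_0,\underline p\}\le p_k\le\sqrt{\bar\tau}$ with $s_k>0$. Corollary 5 applies.

(2) Since $p_0\le\sqrt\tau$, we have $p_k\ge\Omega(1)p_0$ for all $k$. Sum (4.10) and use $\Psi_0-\Psi_\infty\le\sigma^m/m+\|\theta^\star\|^2/p_\infty$.

(3) By (4.1), $r_{k+1}=(I-G(s_\infty)+E_k)r_k$ with $E_k\to0$. The matrix $G(s_\infty)$ is positive definite and, by assumption, does not have the eigenvalue $2$. Split $r=r^++r^-$ along the eigenvalues of $I-G(s_\infty)$ of modulus above and below $1$, and let $d_k=\max\{\|r_k^+\|,\|r_k^-\|\}$. For some $\nu>0$ and all large $k$,
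$$\|r_{k+1}^+\|\ge(1+2\nu)\|r_k^+\|-\nu d_k,\qquad \|r_{k+1}^-\|\le(1-\nu)d_k .$$
If $\|r_k^+\|>\|r_k^-\|$ at one such $k$, this inequality persists and $r_k^+$ grows, contradicting $r_k\to0$. So eventually $d_k=\|r_k^-\|$ and $d_{k+1}\le(1-\nu)d_k$.

(4) Every time either precedes $k_1$ or is calm. Hence $t=1+O(\varepsilon^2)$ and $0\le\beta\|f\|^2=O(\varepsilon^2)$. The symmetric matrix $I-t\eta K-\beta ff^T$ in (4.1) therefore has its spectrum in $[1-\bar\tau-O(\varepsilon^2),\,1-\eta\lambda_{\min}(K)/2]$. Now use $\bar\tau<2$, $\eta\ge\Omega(1)\eta_0$ and $\eta_0\lambda_{\min}(K)\le2$. ∎

By (4.3), one may take $\tau=2.44$ at every depth. When $\alpha\lambda_{\rm flow}>2$, the solution selected by the flow is unstable, yet gradient descent still converges and its limit is still bi-optimal. The next corollary gives a simple condition under which the whole range of step sizes is available, and a rate that does not depend on depth.

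**Corollary 14.** In the setting of Theorem 13, let $C_\tau=2\tau/\delta$.

1. If $\|A\|\max\{\|\theta^\star\|,\sigma^{h+1}\}\ge C_\tau\sqrt h\,\|b\|$, the conclusions hold for every $0<\alpha\le\tau/\lambda_{\rm flow}$.
2. If $\sigma^{h+1}\ge C_{3/2}\sqrt h\,\|\theta^\star\|$ and $\alpha=1/(\|A\|^2\sigma^{2h})$, then $\|r_k\|\le(1-c/{\rm cond}(K))^k\|b\|$ for an absolute constant $c>0$.

*Proof.* By (3.3), $s_\star^{h+1}\ge\max\{\|\theta^\star\|,\sigma^{h+1}\}$. With (3.2) this gives $\lambda_{\rm flow}/\lambda_{\rm flat}\ge\frac12C_\tau^{2h/(h+1)}\ge\tau/\delta$, which proves part 1.

In part 2, the hypothesis of part 1 holds because $\|b\|\le\|A\|\|\theta^\star\|$. Since $C_{3/2}\ge3$, (3.3) gives $s_\star^2\le\sigma^2(1+1/(9h))$. So $\alpha\lambda_{\rm flow}\le e^{1/9}+1/9<3/2$, and part 4 of Theorem 13 applies. ∎

## 5 The Role of Depth: Optimality of the Threshold

Above the threshold, a single spike can throw the iteration into a region that it never leaves. This already happens for one equation.

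**Theorem 15.** Fix $C>4e$. For all sufficiently large $h$ and every $\delta>0$, there are $A$, $b$, $\sigma$ and $\alpha$ with
$$\alpha\lambda_{\rm flow}\le(Ch)^{1/3}+\delta,\qquad \alpha\lambda_{\rm flat}\le\delta,$$
for which Algorithm 1 has $\|r_k\|>\|b\|$ for all large $k$.

*Proof.* Let $\tau=(Ch)^{1/3}$, $A=(1\ \ 0)$, $\alpha=1$, $\sigma^{2h}=\tau$ and $b>0$. We regard $w$, $f$ and $r$ as scalars.

*A trap.* For $h\ge2$, consider the region
$$0<s<-w,\qquad s^{h-2}|w|\,(s^h|w|+b)<1. \tag{5.1}$$
There $r<-b$, and the second condition says $\gamma<1$. So $0<s'<s$ and $w'>w$. Moreover $w'+s'=(w+s)(1-s^{h-1}r)<0$. Hence (5.1) is invariant, and it suffices to enter it.

*Choice of $b$.* The numbers $a_k=h\gamma_k=hs_k^{h-2}w_kr_k$ are polynomials in $b$ that vanish at $b=0$. We have $a_0=0$ and $a_1=h\tau(\tau-1)b^2/\sigma^2$. For an even $N\ge2$, we can therefore choose $b=b_N>0$ with $\max_{k\le N}a_k=1/4$. All asymptotics below are as $h\to\infty$, uniformly in $N$.

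We claim that for $1\le k\le N$,
$$\eta_k\ge\tau/3,\qquad (-1)^{k+1}r_k\ge(\tau/5)^kb,\qquad a_k>0,\qquad a_k\ge\tau a_{k-1}.$$
This holds for $k=1$, since $\eta_1=\tau$ and $r_1=(\tau-1)b$. Suppose it holds up to some $k<N$. Then $t_k\ge3/4$, so (4.1) gives $-r_{k+1}/r_k\ge\tau/4-1\ge\tau/5$. Hence $f_i=(1+O(1/\tau))r_i$ for $i=k,k+1$. As $s_{k+1}\le s_k$, we get $a_{k+1}\ge(1-O(1/\tau))(\tau/5)^2a_k\ge\tau a_k$. Because $a_{k+1}\le1/4$, it follows that $\sum_{i\le k}a_i=O(1/\tau)$. So $\eta_{k+1}=(1-O(1/\tau))\tau$, and the claim is proved.

Consequently $a_N=1/4$, $\eta_N\sim\tau$, $s_N\to1$ and $f_N^2\sim r_N^2\sim1/(4h)$. Thus
$$w_N<0,\qquad w_N^2\sim\frac1{4h\tau},\qquad b_N\le(5/\tau)^N|r_N|\le(5/\tau)^N .$$

*Two more steps.* We have $w'=(1-\eta r/f)w$. The first step gives $w_{N+1}\sim-\tau w_N$ and $\eta_{N+1}=\eta_N(1-\frac1{4h})^{2h}\sim e^{-1/2}\tau$. Then $r_{N+1}\sim f_{N+1}$, and $\gamma_{N+1}$ is positive and of exact order $\tau^2/h$, that is, of order $h^{-1/3}$. The second step gives $w_{N+2}\sim e^{-1/2}\tau^2w_N<0$. Therefore
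$$w_{N+2}^2\sim\frac{\tau^3}{4eh}=\frac C{4e}>1,\qquad s_{N+2}\to1,\qquad p_{N+2}\le\sqrt\tau\,e^{-h\gamma_{N+1}}\to0 .$$
So for large $h$, the iterate at time $N+2$ satisfies (5.1), for every even $N$.

Fix such an $h$ and let $N\to\infty$. Then $b_N\to0$, so $\lambda_{\rm flow}\to\tau$ by (3.3), and $\lambda_{\rm flat}\to0$ by (3.2). ∎

Consider the supremum of those $\tau$ for which part 1 of Theorem 13 holds at depth $h$ with some $\delta>0$, where $\delta$ may even depend on $h$. Theorems 13 and 15 together show that this supremum is $(1+o(1))(4eh)^{1/3}$.

## 6 Conclusions

Starting from a zero first layer, a collapsed linear network converges to a bi-optimal solution at every depth, for all data and every initial scale, under the step size conditions of Theorem 13. A zigzag arises when the effective step size $\alpha\|A\|^2s_k^{2h}$ exceeds $2$. It does not prevent convergence, because the potential $\Psi$ decreases throughout. The admissible value of $\alpha\lambda_{\rm flow}$ grows with depth as $(4eh)^{1/3}$.

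Three questions remain. The threshold $\tau_h$ is shown to be optimal only as $h\to\infty$, and we do not know the best value at a fixed depth. The constant $\delta(\tau)$ from our proof is small and deteriorates quickly as $\tau$ grows. Finally, Corollary 5 applies to every collapsed initialization, but we have verified its hypotheses only for $w_0=0$. The trap (5.1) shows that some restriction on $w_0$ is necessary when $h\ge2$.

## References

1. O. Gruber and H. Avron. On the role of initialization on the implicit bias in deep linear networks. arXiv:2402.02454.
2. A. Radhakrishnan, E. Nichani, D. Bernstein and C. Uhler. On alignment in deep linear neural networks. arXiv:2003.06340.
3. S. Arora, N. Cohen, N. Golowich and W. Hu. A convergence analysis of gradient descent for deep linear neural networks. arXiv:1810.02281.
4. L. Wu, Q. Wang and C. Ma. Global convergence of gradient descent for deep linear residual networks. arXiv:1911.00645.
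5. G. M. Nguegnang, H. Rauhut and U. Terstiege. Convergence of gradient descent for learning linear neural networks. arXiv:2108.02040.
6. J. Cohen, S. Kaur, Y. Li, J. Z. Kolter and A. Talwalkar. Gradient descent on neural networks typically occurs at the edge of stability. arXiv:2103.00065.
7. A. Lewkowycz, Y. Bahri, E. Dyer, J. Sohl-Dickstein and G. Gur-Ari. The large learning rate phase of deep learning: the catapult mechanism. arXiv:2003.02218.
8. Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: convergence and balancing effect. ICLR 2022.
9. I. Kreisler, M. S. Nacson, D. Soudry and Y. Carmon. Gradient descent monotonically decreases the sharpness of gradient flow solutions in scalar networks and beyond. arXiv:2305.13064.
10. P. Beneventano and B. Woodworth. Gradient descent converges linearly to flatter minima than gradient flow in shallow linear networks. arXiv:2501.09137.
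11. L. Liu, Z. Zhang, S. Du and T. Zhao. A minimalist example of edge-of-stability and progressive sharpening. NeurIPS 2025.
12. H.-S. Kim and S. Lee. Gradient descent with large step size restores symmetry in deep linear networks with multi-pathway. arXiv:2606.05219.
13. G. Yoo, M. Song and C. Yun. Understanding sharpness dynamics in NN training with a minimalist example: the effects of dataset difficulty, depth, stochasticity, and more. arXiv:2506.06940.
14. P. Marion and L. Chizat. Deep linear networks for regression are implicitly regularized towards flat minima. arXiv:2405.13456.
15. Y. Fang, V. D. Calhoun and Y. Bi. Minimal sharpness of linear networks. arXiv:2612.07630.
16. L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380.
17. S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson and D. Soudry. On the implicit bias of initialization shape: beyond infinitesimal mirror descent. ICML 2021.
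18. S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS 2018.
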